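\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[Coupling two Markov chains almost optimally]{Coupling two Markov chains
to agree almost as often as possible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

One way to compare a Markov chain with an approximation of it is to run both on
one probability space and count the times at which they differ. Johndrow and
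Mattingly \cite{JM} do this with the coupling that maximizes the chance of
agreeing at the next step. If the kernels are $\epsilon$ apart and separated
paths rejoin with probability at least $\alpha$, their chains differ a fraction
at most $\epsilon/(\alpha+\epsilon)$ of the time. No better bound holds in terms
of $\epsilon$ and $\alpha$ alone. For a given pair of chains, however, the best
coupling can be far better than every Markovian one, and it solves a transport
problem on exponentially many paths.

We show that this problem can be solved to within a factor $1+\eta$ in
quasi-polynomial time, for any two finite Markov chains. No mixing or closeness
is assumed. The error is relative, so the result applies however rarely the
chains need to differ. It follows from a structure theorem: one chain can be
turned into the other, at almost the least possible cost, by edits whose weights
are specified by polylogarithmically many times and states.

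The least long run frequency of disagreement is Ornstein's $\bar d$ distance
\cite{Orn,GNS}. Ellis \cite{Ellis} showed that Markov joinings need not attain
it, even with two states. The best Markovian coupling can be computed
\cite{OMN,Calo}, and the lack of tractable algorithms for the unrestricted
problem is pointed out in \cite{OMN}. Maximal couplings are known for the
meeting time of two copies of one chain \cite{Grif} and for the first
disagreement of two different chains \cite{MEXIT}. The least probability of
ever disagreeing can be approximated to relative error in polynomial time
\cite{FLL}. Marton \cite{Marton} bounds the number of disagreements by relative
entropy, and \cite{RSQ,LSZ} discuss how pessimistic one step perturbation
bounds can be. We know of no earlier subexponential approximation scheme for
the least expected number of disagreements.

Several ideas are borrowed. The randomly shifted hierarchy of blocks is Arora's
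\cite{Arora}. The sampler is the local stopping rule of Lov\'asz and Winkler
\cite{LW}. The summation by parts in Lemma~\ref{l:two} is a discrete instance
of the angle condition for sums of monotone operators \cite{Brezis}. Repairing
a function one coordinate at a time is familiar from Lipschitz testing
\cite{JR}.

Section~\ref{s:basic} fixes notation and lists some elementary facts, two of
which are proved in the Appendix. Section~\ref{s:results} states the results on
couplings. Section~\ref{s:edits} states the structure theorem, derives the
coupling from it, and then proves it. Section~\ref{s:ahead} gives an example in
which all Markovian couplings are far from optimal. Section~\ref{s:long}
applies the results to the long run behavior of an approximating chain.

\section{Basic statements about bridges}\label{s:basic}

Let $\X$ be a set with $N\ge2$ elements. Let $P$ and $Q$ be the laws on $\X^n$
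of two Markov chains, with arbitrary initial laws and time dependent kernels.
We extend both to all times in $\Z$ by letting them equal one fixed state
outside $T=\{1,\dots,n\}$. Times are also called sites. Put
\[ L=2+\log_2(nN). \]

For a measure $\mu$ we write $\mu F=\int F\,d\mu$. If $\mu$ involves only some
of the coordinates of $F$, then $\mu F$ is a function of the others.
\emph{Lipschitz} always means with constant one. For a metric $d$ on a finite
set,
\[
 W_d(\mu,\nu)=\min_{X\sim\mu,\;Y\sim\nu}\E\,d(X,Y)
 =\max_{F\text{ Lipschitz}}(\mu F-\nu F).
\]
Unless another metric is named, $d$ is the Hamming distance
$\sum_t\one_{\{x_t\ne y_t\}}$ and we omit the subscript. Our object is
$W(P,Q)$. We write $H$, $I$ and $\KL$ for entropy, mutual information and
relative entropy, with natural logarithms.

We use two classical facts about a product measure $\pi$ with $v$ factors.
Marton's inequality \cite{Marton} says that any law $\sigma$ can be coupled with
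$\pi$ so that the expected number of differing factors is at most
$\sqrt{v\KL(\sigma\|\pi)/2}$. McDiarmid's inequality \cite{McD} says that if
changing the $i$th factor changes $g$ by at most $b_i$, then
$\pi(|g-\pi g|>u)\le2\exp(-2u^2/\sum b_i^2)$.

For an interval $B=\{u+1,\dots,v-1\}$, the \emph{bridge} $P_B^{ab}$ is the law
of $X_B$ under $P$ given $X_u=a$ and $X_v=b$. It is defined when this event has
positive probability. The bridge $Q_B^{ab}$ is defined likewise. A
\emph{patch} is a bridge of either chain, or any point mass at a single site. A
\emph{$k$-patchwork} on a finite set of sites is a product of at most $k$
patches whose intervals partition the set. Neighboring patches need not be
compatible. The Markov property and counting give the following.
\begin{enumerate}
\item[(a)] A patchwork on an interval is the law of a Markov chain. A
$k$-patchwork conditioned on its values at $m$ sites is a $(k+2m)$-patchwork.
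\item[(b)] The marginal of a $k$-patchwork on its sites in a given interval is
a mixture of $k$-patchworks.
\item[(c)] A set of at most $\ell$ sites carries at most $(4\ell N^2)^k$
different $k$-patchworks.
\end{enumerate}

The next two lemmas hold for any two Markov chains indexed by $\Z$. They are
proved in Appendix~\ref{s:app}.

\begin{lemma}\label{l:dom}
Let $p$ and $q$ be bridges on $B$ with the same boundary values. Then $|p-q|$
is dominated by a nonnegative combination, of total mass at most
$4|B|\,\|p-q\|_{TV}$, of laws obtained by conditioning $p$ or $q$ on at most
two sites.
\end{lemma}

\begin{lemma}\label{l:cond}
Let $(X,Y)$ be a coupling of the chains and $\delta_t=\Pr(X_t\ne Y_t)$. Let
$B=\{u+1,\dots,v-1\}$ carry the metric
$d_c(x,y)=\sum_{t\in B}c_t\one_{\{x_t\ne y_t\}}$, of diameter $D$. Let
$\lambda_B(a,b)$ be the smaller of the probabilities that the two chains give
to the values $(a,b)$ at $(u,v)$. Then
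\[
 \sum_{a,b}\lambda_B(a,b)\,W_{d_c}(P_B^{ab},Q_B^{ab})
 \le\sum_{t\in B}c_t\delta_t+2D(\delta_u+\delta_v).
\]
\end{lemma}

\section{A nearly optimal coupling}\label{s:results}

In statements about algorithms, the chains are given by rational initial laws
and transition matrices of total bit length $b$, and $\eta\in(0,1)$ is
rational. The letter $C$ denotes absolute constants.

\begin{theorem}\label{t:alg}
There is a deterministic algorithm which, given $P$, $Q$ and $\eta$, computes a
number $\widehat W$ and a description of a coupling $(X,Y)$ of $P$ and $Q$ such
that
\[
 W(P,Q)\le\E\sum_{t=1}^n\one_{\{X_t\ne Y_t\}}\le\widehat W\le(1+\eta)\,W(P,Q).
\]
Its running time is at most $b^C\exp((L/\eta)^C)$. Given $X$, the path $Y$ can
be sampled exactly in expected time with the same bound.
\end{theorem}

By duality, $\widehat W$ also approximates the largest bias $PF-QF$ of a path
statistic $F$ that changes by at most one when one state is changed. Another
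consequence is that approximating $W(P,Q)$ within a fixed factor greater than
one is not NP-hard, unless all of NP can be solved in quasi-polynomial time.

Now let $\cP$ and $\cQ$ be time independent kernels on $\X$ such that
\begin{equation}\label{e:mix}
 \|\cP^\tau(x,\cdot)-\cP^\tau(y,\cdot)\|_{TV}\le\tfrac12,\qquad
 \|\cQ^\tau(x,\cdot)-\cQ^\tau(y,\cdot)\|_{TV}\le\tfrac12
\end{equation}
for all $x,y$. Let $P_n,Q_n$ be the laws of $n$ steps of the stationary chains.
The least long run frequency of disagreement is
\[
 \bar d(\cP,\cQ)=\lim_n\tfrac1nW(P_n,Q_n)=\sup_n\tfrac1nW(P_n,Q_n),
\]
and some stationary coupling has $\Pr(X_0\ne Y_0)=\bar d(\cP,\cQ)$; see
\cite{GNS}.

\begin{theorem}\label{t:dbar}
Given $\cP$, $\cQ$ and $\tau$ satisfying \eqref{e:mix}, one can compute
$\bar d(\cP,\cQ)$ within a factor $1+\eta$ in deterministic time
$\exp((\log(4\tau b)/\eta)^C)$.
\end{theorem}

\begin{remark}
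In the setting of \cite{JM}, the rows of $\cP$ are within $1-a$ of each other
in total variation, and each row of $\cQ=\cP_\epsilon$ is within $\epsilon$ of
the corresponding row of $\cP$. If $\epsilon\le a/4$, then \eqref{e:mix} holds
with $\tau=\lceil2/a\rceil$. The cost is thus quasi-polynomial in $1/a$, whereas
listing the paths over a single mixing time is exponential in $1/a$.
\end{remark}

\section{Understanding Through Edits}\label{s:edits}

An \emph{edit of order $k$} is a quadruple $e=(t,a,a',\omega)$, where $t\in T$,
$a,a'\in\X$, and $\omega$ is a $k$-patchwork on $T\setminus\{t\}$. It changes
the state at time $t$ from $a$ to $a'$, and so carries the law
$\mu_e=\delta_a\otimes\omega$ to $\mu_e'=\delta_{a'}\otimes\omega$. Define
\begin{equation}\label{e:LP}
 W^{[k]}(P,Q)=\min\Big\{\sum_ef_e:\ f_e\ge0,\quad
 P+\sum_ef_e\mu_e'=Q+\sum_ef_e\mu_e\Big\},
\end{equation}
where $e$ runs over the edits of order $k$.

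The dual notion is a Lipschitz condition that holds only on average. Call
$F\colon\X^B\to\R$ \emph{$k$-tame} if, for every $t\in B$ and every
$k$-patchwork $\omega$ on $B\setminus\{t\}$, any two values of the one variable
function $\omega F$ differ by at most one. The following is our main result.

\begin{theorem}\label{t:main}
Let $k\ge(L/\eta)^C$ for a suitable absolute constant $C$. Then every $k$-tame
function $F$ on $\X^T$ satisfies
\begin{equation}\label{e:main}
 PF-QF\le(1+\eta)\,W(P,Q).
\end{equation}
Consequently $W(P,Q)\le W^{[k]}(P,Q)\le(1+\eta)W(P,Q)$.
\end{theorem}

The last sentence is linear programming duality. The dual of \eqref{e:LP}
maximizes $PF-QF$ over $k$-tame $F$, and Lipschitz functions are tame.

To prove \eqref{e:main} we replace $F$ by a Lipschitz function while nearly
preserving $PF-QF$. Section~\ref{s:coarse} does this with an error that is a
small fraction of the length of the interval. That is not enough, because
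$W(P,Q)$ may be far smaller. We therefore build the replacement from short
blocks to long ones, and use the coarse function to tie together different
states at the cuts between blocks. The key estimate is in Section~\ref{s:merge}.
Merging $r$ blocks multiplies the distance from the coarse function by a factor
of order $\sqrt r$, while the length grows by $r$. Section~\ref{s:scales} uses
this gain to close the induction.

We will use three immediate properties of a $k$-tame function $F$ on $\X^B$. It
is Lipschitz if $|B|\le k$. If $\omega$ is an $m$-patchwork on the complement
in $B$ of an interval, then $\omega F$ is $(k-m)$-tame on that interval.
Finally, by (b), $F$ remains $k$-tame when viewed as a function on a larger
interval.

\subsection{Using the Edits}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
Take $k$ from Theorem~\ref{t:main}. There are at most $nN^2(4nN^2)^k$ edits.
The difference between the two sides of the constraint in \eqref{e:LP} lies in
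the span of $P$, $Q$ and the $\mu_e,\mu_e'$. It therefore vanishes exactly when
it is orthogonal to each of them in $\ell^2(\X^T)$. The inner product of two
Markov laws is computed by $n$ matrix-vector multiplications. So \eqref{e:LP}
is a rational linear program of the stated size. Let $(f_e)$ be an optimal
solution and $\widehat W=\sum_ef_e$.

Put $m=Q+\sum_ef_e\mu_e$ and start from $X\sim P$. When the current path is
$x$, stop with probability $Q(x)/m(x)$, and otherwise apply an edit, choosing
$e$ with probability $f_e\mu_e(x)/m(x)$. Let $K$ be the substochastic kernel of
one edit. Since $mK=\sum_ef_e\mu_e'$, the constraint says that $m=P+mK$. Hence
the occupation measure $g=\sum_{i\ge0}PK^i$ satisfies $g\le m$. In particular
the procedure is well defined and stops almost surely. The final path $Y$ has
law $gQ/m\le Q$, so its law is exactly $Q$. The expected number of edits is
$\sum_{x,e}g(x)f_e\mu_e(x)/m(x)\le\widehat W$, and each edit changes at most
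one site.
\end{proof}

\subsection{Construction of a Coarse Lipschitz Function}\label{s:coarse}

\begin{proposition}\label{p:coarse}
Let $\ell\ge2$ be a power of two, let $B$ be an interval of $\ell-1$ sites, and
let $\kappa\ge1$ and $\zeta\in(0,1)$. If $F$ is $k$-tame on $\X^B$ with
$k\ge C\kappa\zeta^{-2}\log^4(\ell N)$, then there is a Lipschitz function $G$
such that
\[ |\mu F-\mu G|\le\zeta\ell\quad\text{for every $\kappa$-patchwork $\mu$ on $B$.}\]
\end{proposition}

The proof transports one half of the interval at a time. The next lemma says
that, for one of the two orders, the intermediate path has little dependence
between its halves. Superscripts $-$ and $+$ denote the two halves.

\begin{lemma}\label{l:entropy}
Any two laws on paths have an optimal Hamming coupling $(X,Y)$ with
\[ I(Y^-;X^+)+I(X^-;Y^+)\le I(X^-;X^+)+I(Y^-;Y^+). \]
\end{lemma}

\begin{proof}
Take an optimal coupling of largest entropy. Making $X^-$ and $Y^+$
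conditionally independent given $(X^+,Y^-)$ preserves the laws of
$(X^-,X^+,Y^-)$ and $(Y^+,X^+,Y^-)$. It thus preserves the marginals and the
cost, and it increases the entropy unless it changes nothing. So this
conditional independence already holds. Likewise $X^+$ and $Y^-$ are
independent given $(X^-,Y^+)$. In terms of entropy,
\begin{align*}
 H(X^+,Y^-)&=H(X,Y^-)+H(Y,X^+)-H(X,Y),\\
 H(X^-,Y^+)&=H(X,Y^+)+H(Y,X^-)-H(X,Y).
\end{align*}
Submodularity gives $H(X,Y^-)+H(X,Y^+)\ge H(X)+H(X,Y)$, and the same with $X$
and $Y$ exchanged. Adding, we get $H(X^+,Y^-)+H(X^-,Y^+)\ge H(X)+H(Y)$, which
is the claim.
\end{proof}

Fix a power of two $v\ge2$, and two $m$-patchworks $\mu,\mu'$ on a common
interval. Let $A$ be a subinterval of length $2^hv$. Divide $A$ into $v$ equal
cells, and let $S(A)$ consist of the first and last site of each cell. For a
law $\sigma$ on $\X^A$ with $\sigma\ll\mu_A$ we make two definitions.
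\begin{itemize}
\item $\widehat\sigma$ is obtained by drawing the states on $S(A)$ from
$\sigma$, and the other states from $\mu$ conditioned on these.
\item $\cD(\sigma)$ is the conditional relative entropy of $\sigma$ with
respect to $\mu_A$, given the states at the first and last site of $A$.
\end{itemize}
For laws of the second path we make the same definitions using $\mu'$. We also
write $\cD(X)$ for $\cD(\Law(X))$.

\begin{lemma}\label{l:sweep}
Let $F$ be $(v+h(m+4v))$-tame on $\X^A$. Let $\sigma\ll\mu_A$ and
$\sigma'\ll\mu'_A$, and put $\Lambda=\cD(\sigma)+\cD(\sigma')$. Then
\[
 \widehat\sigma F-\widehat\sigma'F\le W(\sigma,\sigma')
 +h|A|\sqrt{(\Lambda+4h\log N)/v}.
\]
\end{lemma}

\begin{proof}
If $h=0$ then $S(A)=A$ and $F$ is Lipschitz. Let $h\ge1$. Given the states on
$S(A)$, the cells are independent under $\mu$. The inequalities of Marton and
Jensen give $W(\sigma,\widehat\sigma)\le|A|\sqrt{\cD(\sigma)/(2v)}$. Replacing
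$\sigma,\sigma'$ by $\widehat\sigma,\widehat\sigma'$ therefore increases their
distance by at most $|A|\sqrt{\Lambda/v}$, and does not increase $\Lambda$. So
we may assume $\sigma=\widehat\sigma$ and $\sigma'=\widehat\sigma'$, provided
we prove the bound with $h-1$ in place of the leading factor $h$.

Let $(X,Y)$ be the coupling from Lemma~\ref{l:entropy}. By the symmetry between
left and right we may assume
\begin{equation}\label{e:order}
 2I(Y^-;X^+)\le I(X^-;X^+)+I(Y^-;Y^+).
\end{equation}
Let $U=X_{S(A^+)}$ and $U'=Y_{S(A^-)}$. Let $\omega_U$ be the law on $A^+$ of
$\mu$ conditioned on $U$, and let $\omega'_{U'}$ be the law on $A^-$ of $\mu'$
conditioned on $U'$. Both are $(m+4v)$-patchworks. Put
$\chi=\E[\omega'_{U'}\otimes\omega_U]$.

Apply the induction hypothesis on $A^-$ to the function $\omega_UF$ and the
laws $\Law(X^-|U)$, $\Law(Y^-|U)$. Since $S(A)\subset S(A^-)\cup S(A^+)$, the
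left side has expectation $\sigma F-\chi F$. Apply it on $A^+$ to the function
$\omega'_{U'}F$ and the laws $\Law(X^+|U')$, $\Law(Y^+|U')$. Now the left side
has expectation $\chi F-\sigma'F$. The expectations of the two transport costs
sum to at most $W(\sigma,\sigma')$. Let $\Lambda^\pm$ be the expected values of
the parameter $\Lambda$ in these two applications. By Jensen's inequality it
remains to show
\begin{equation}\label{e:budget}
 \Lambda^-+\Lambda^+\le2(\Lambda+4\log N).
\end{equation}

Conditioning a path on another variable increases the mean of $\cD$ by at most
their mutual information. With \eqref{e:order} this gives
\[
 \Lambda^-+\Lambda^+\le\cD(X^-)+\cD(X^+)+2I(X^-;X^+)
 +\cD(Y^-)+\cD(Y^+)+2I(Y^-;Y^+).
\]
Let $V^\pm$ be the pair of end states of $X^\pm$. Let $\cD_0\le\cD(X)$ be the
conditional relative entropy of $\sigma$ with respect to $\mu_A$ given both
pairs. Under $\mu$ the halves are independent given these pairs, and the law of
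each half depends only on its own pair. Expanding the entropies gives
\[
 \cD(X^-)+\cD(X^+)+I(X^-;X^+)=\cD_0+I(V^-;V^+)\le\cD(X)+2\log N.
\]
The same holds for $Y$, and \eqref{e:budget} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:coarse}]
Let $M=(4\ell N^2)^\kappa$ and $h_0=\log_2\ell$. Let $v$ be the least power of
two with $v\ge h_0^2\zeta^{-2}(2\log M+4h_0\log N)$. The hypothesis ensures
$k\ge v+h_0(\kappa+1+4v)$. If $\ell\le v$, take $G=F$. Otherwise append to $B$
one site with a fixed state, so that the length is $2^hv$ with $h\le h_0$.

Let $\sigma,\sigma'$ be mixtures of $\kappa$-patchworks, and let $(X,Y)$ be an
optimal coupling. Draw mixture labels $i$ and $i'$ from their posterior laws
given $X$ and $Y$ respectively. Then $\mu_i=\Law(X|i)$ and
$\mu_{i'}=\Law(Y|i')$ are the labeled patchworks, and
\[ \E\KL(\Law(X|i,i')\,\|\,\mu_i)=I(X;i'|i)\le\log M. \]
The same bound holds for $Y$. Apply Lemma~\ref{l:sweep} conditionally on
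$(i,i')$, with reference laws $\mu_i,\mu_{i'}$. For a fixed reference law the
hat operation is linear and fixes that law. So the hatted conditional laws
average to $\sigma$ and $\sigma'$, and we obtain
\[ \sigma F-\sigma'F\le W(\sigma,\sigma')+\zeta\ell. \]
The minimax theorem now gives
\[
 \min_{G\text{ Lipschitz}}\max_{\sigma,\sigma'}(\sigma-\sigma')(F-G)
 =\max_{\sigma,\sigma'}\big[(\sigma-\sigma')F-W(\sigma,\sigma')\big]\le\zeta\ell.
\]
Add a suitable constant to a minimizing $G$.
\end{proof}

\subsection{Merging Lipschitz Functions}\label{s:merge}

This subsection concerns arbitrary finite metric spaces $(A_i,d_i)$. Their
product carries the sum of the metrics, so a function on it is Lipschitz exactly
when it is Lipschitz in each coordinate.

\begin{lemma}\label{l:two}
Let $\pi_1,\pi_2$ be probability measures of full support on $A_1,A_2$. Let
$G,F_1,F_2$ be functions on $A_1\times A_2$, with $F_i$ Lipschitz in coordinate
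$i$. Then there is a Lipschitz $F$ such that $\pi_2(F-F_1)$ and $\pi_1(F-F_2)$
are constant and, in $L^2(\pi_1\otimes\pi_2)$,
\[ \|F-G\|^2\le\|F_1-G\|^2+\|F_2-G\|^2. \]
\end{lemma}

\begin{proof}
Subtracting constants from the $F_i$, we may assume that each $F_i-G$ has mean
zero. Let $\mathcal A$ be the affine space of functions $F$ with
$\pi_2F=\pi_2F_1$ and $\pi_1F=\pi_1F_2$. Its direction is the range of the
orthogonal projection $\Pi=(1-\pi_1)(1-\pi_2)$. It contains the Lipschitz
function $\pi_2F_1+\pi_1F_2-\pi_1\pi_2G$.

We measure the failure of the Lipschitz conditions by
\begin{align*}
 u(x,x';y)&=[F(x,y)-F(x',y)-d_1(x,x')]^+,&
 \Psi_1(F)&=\tfrac12\sum_{x,x',y}\pi_2(y)\,u(x,x';y)^2,\\
 v(y,y';x)&=[F(x,y)-F(x,y')-d_2(y,y')]^+,&
 \Psi_2(F)&=\tfrac12\sum_{y,y',x}\pi_1(x)\,v(y,y';x)^2.
\end{align*}
Both $\Psi_i$ are convex and differentiable. Let $g_i$ be the gradient of
$\Psi_i$ in $L^2(\pi_1\otimes\pi_2)$. Then $\pi_ig_i=0$, and summation by parts
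gives
\[
 \langle g_1,g_2\rangle=\sum_{x,x',y,y'}
 \big[u(x,x';y)-u(x,x';y')\big]\big[v(y,y';x)-v(y,y';x')\big]\ge0.
\]
The inequality holds because each bracket is zero or has the sign of
$F(x,y)-F(x',y)-F(x,y')+F(x',y')$. Now $g_1-\Pi g_1$ is a centered function of
$x$, and $g_2-\Pi g_2$ is a centered function of $y$. Hence
$\langle\Pi g_1,\Pi g_2\rangle=\langle g_1,g_2\rangle\ge0$.

For $t>0$ let $F$ minimize $\frac12\|F-G\|^2+t\Psi_1(F)+t\Psi_2(F)$ over
$\mathcal A$, and put $j_i=t\,\Pi g_i$. The first order condition is
$\Pi(G-F)=j_1+j_2$, so $\|j_1\|^2+\|j_2\|^2\le\|\Pi(G-F)\|^2$. Since
$F\in\mathcal A$, convexity gives
\[
 \langle j_i,F_i-F\rangle=t\langle g_i,F_i-F\rangle
 \le t\big(\Psi_i(F_i)-\Psi_i(F)\big)\le0.
\]
Therefore
\[
 \|\Pi(G-F)\|^2\le\sum_i\langle j_i,G-F_i\rangle
 \le\|\Pi(G-F)\|\Big(\sum_i\|\Pi(G-F_i)\|^2\Big)^{1/2}.
\]
The other orthogonal components of $F-G$ are $\pi_2(F_1-G)$ and
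$\pi_1(F_2-G)$. Adding their squared norms gives the required bound for every
$t$. Because $\mathcal A$ contains a Lipschitz function, $\Psi_i(F)=O(1/t)$. So
any limit point of the minimizers as $t\to\infty$ is Lipschitz.
\end{proof}

Now take $r$ spaces whose diameters $D_i$ sum to at most $D$, and laws
$p_i,q_i$ on $A_i$. Put $W_i=W_{d_i}(p_i,q_i)$ and $V=\sum_iW_i$. Define
\begin{equation}\label{e:Delta}
 m_i=\bigotimes_{h<i}q_h\otimes\bigotimes_{h>i}p_h,\qquad
 \Delta_iF=\big((p_i-q_i)\otimes m_i\big)F.
\end{equation}
The sum telescopes: $\sum_i\Delta_iF=(\bigotimes p_i-\bigotimes q_i)F$.

\begin{proposition}\label{p:merge}
Let $V>0$ and $\theta\in(0,\frac12]$. Let $G$ be Lipschitz on $\prod_iA_i$. For
each $i$, let $F_i$ be a function on the product which is Lipschitz in
coordinate $i$ and satisfies $|F_i-G|\le\xi$. Then there is a Lipschitz $F$ with
\[
 |F-G|\le R:=\theta^{-1}\big(\sqrt r\,\xi+4\sqrt{DV}\big),\qquad
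 \sum_i\Delta_iF_i\le\sum_i\Delta_iF+36\,\theta V.
\]
\end{proposition}

\begin{proof}
We merge in $L^2$ and then truncate. The transport cost may be carried by rare
points, which an $L^2$ bound would miss. So we first give those points extra
weight.

\emph{Reweighting.} Let $\gamma_i$ be an optimal coupling of $p_i$ and $q_i$.
Let $\nu_i$ be half the uniform law on $A_i$ plus a quarter of each marginal of
the probability measure $d_i\gamma_i/W_i$. If $W_i=0$, let $\nu_i$ be uniform.
Put $\theta_i=\frac\theta2(W_i/V+1/r)$, so that $\sum\theta_i=\theta$. Draw
independent pairs $(X_i,Y_i)$ as follows. With probability $1-\theta_i$ use
$\gamma_i$. Otherwise call $i$ \emph{exceptional} and take $X_i=Y_i\sim\nu_i$.

The marginals $\tilde p_i,\tilde q_i$ have full support. Use them in
\eqref{e:Delta} to define $\tilde m_i$ and $\tilde\Delta_i$. We have
$\tilde p_i-\tilde q_i=(1-\theta_i)(p_i-q_i)$ and
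$(1-\theta_i)\tilde m_i\ge(1-\theta)m_i$. If $\Phi$ is Lipschitz in coordinate
$i$, then $|(p_i-q_i)\Phi|\le W_i$ pointwise, and hence
\begin{equation}\label{e:tilde}
 |\tilde\Delta_i\Phi-\Delta_i\Phi|\le2\theta W_i.
\end{equation}
Also $s_i:=\|d_i(X_i,Y_i)\|_2\le\sqrt{D_iW_i}$, so $\sum s_i\le\sqrt{DV}$.

\emph{Merging.} We construct functions $\Phi_i$, Lipschitz in the first $i$
coordinates, such that $\tilde\Delta_h\Phi_i=\tilde\Delta_hF_h$ for $h\le i$
and, for every value of the remaining coordinates,
\[
 \|\Phi_i-G\|_{L^2(\tilde q_1\otimes\dots\otimes\tilde q_i)}
 \le a_i:=\sqrt i\,\xi+2\sum_{h\le i}s_h.
\]
Take $\Phi_1=F_1$. For each value of the coordinates after $i+1$, apply
Lemma~\ref{l:two} to $G$, $\Phi_i$ and $F_{i+1}$, with
$\pi_1=\tilde q_1\otimes\dots\otimes\tilde q_i$ and $\pi_2=\tilde p_{i+1}$. Call
the result $\Phi_{i+1}$. The two marginal identities in the lemma give the
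required values of $\tilde\Delta_h\Phi_{i+1}$. The lemma bounds the norm of
$\Phi_{i+1}-G$ by $(a_i^2+\xi^2)^{1/2}$. Changing $\tilde p_{i+1}$ to
$\tilde q_{i+1}$ adds at most $2s_{i+1}$, because $\Phi_{i+1}$ and $G$ are
Lipschitz in that coordinate. The total is at most $a_{i+1}$.

Thus $\Phi=\Phi_r$ is Lipschitz, and \eqref{e:tilde} gives
$\sum\Delta_iF_i\le\sum\Delta_i\Phi+4\theta V$.

\emph{Truncating.} Let $F=\med(G-R,\Phi,G+R)$, which is Lipschitz. The function
$\Phi-F$ has Lipschitz constant at most two and vanishes outside
$E=\{|\Phi-G|>R\}$. Hence
\[
 \Delta_i(\Phi-F)\le2\sum_{x,y}\gamma_i(x,y)d_i(x,y)\,
 m_i\big[\one_E(x,\cdot)+\one_E(y,\cdot)\big]\le8W_i\,(\nu_i\otimes m_i)(E).
\]
The variable $Z=|\Phi-G|(Y)+2\sum_id_i(X_i,Y_i)$ has $\|Z\|_2\le\theta R$. It
dominates $|\Phi-G|$ at each of the points $(Y_1,\dots,Y_{i-1},X_i,\dots,X_r)$.
Given that $i$ is the only exceptional index, this point has law
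$\nu_i\otimes m_i$. These $r$ conditioning events are disjoint, and the $i$th
has probability at least $\theta_i/2$. Therefore
\[ \sum_i\theta_i\,(\nu_i\otimes m_i)(E)\le2\Pr(Z>R)\le2\theta^2. \]
Since $W_i\le2V\theta_i/\theta$, we conclude that
$\sum_i\Delta_i(\Phi-F)\le32\,\theta V$.
\end{proof}

\subsection{Analysis Across Scales}\label{s:scales}

\subsubsection{Parameters and Blocks}
Let $\theta=\eta/(750L)$ and let $r$ be the least power of two with
$r\ge16/\theta^2$. Let $J$ be the least integer with $r^{J-1}\ge n$. Then
$J\le L$ and $r^J\le r^2n$. Put
\[ \rho=\frac{\theta^2}{2r},\qquad\zeta=\frac{\theta^3\rho^2}{1024}. \]
Let $w\ge r$ be the least power of $r$ with
\begin{equation}\label{e:w}
 32\,r^{2J}e^{-w\zeta^2/8}\le\theta,
\end{equation}
and put $\kappa=2w+5$. Let $k_0$ be the order of tameness that
Proposition~\ref{p:coarse} requires for $\kappa$, $\zeta$ and $\ell=r^J$. Each
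of $r,\zeta^{-1},w,k_0$ is bounded by a fixed power of $L/\eta$. So it suffices
to prove \eqref{e:main} for $k=k_0+J\kappa$.

Fix an origin $o\in\{1-r^{J-1},\dots,0\}$, which will later be random. The
interval $B_*=\{o+1,\dots,o+r^J-1\}$ contains $T$. For $1\le j\le J$, the
\emph{blocks of level $j$} are the intervals left when the sites in $o+r^j\Z$
are removed from $B_*$. A block of level $j\ge2$ consists of $r$ blocks of level
$j-1$, its \emph{children}, separated by $r-1$ \emph{cuts}.

For $t\in B_*$ let $\operatorname{lev}(t)$ be the largest $j$ such that $r^j$
divides $t-o$. We use the weighted metric
\[
 d_c(x,y)=\sum_tc_t\one_{\{x_t\ne y_t\}},\qquad
 c_t=1+\theta r^{\operatorname{lev}(t)},
\]
and write $W_c$ for $W_{d_c}$. A block of level $j$ has diameter at most
$r^j(1+\theta j)\le2r^j$. Its cuts have weight $1+\theta r^{j-1}$.

Let $B$ be a block, and let $p=P_B^{ab}$ and $q=Q_B^{ab}$ both be defined. We
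define a number $\cE(p,q)$ that will bound the accumulated loss. At level one it
is zero. At higher levels, let $z$ range over the states at the cuts and put
$\lambda(z)=\min(p(z),q(z))$. If $\lambda(z)>0$, the conditional laws $p^z,q^z$
are products of bridges $p_i^z,q_i^z$ on the children. Set
\begin{equation}\label{e:loss}
 \cE(p,q)=W_c(p,q)+\sum_z\lambda(z)\sum_{i=1}^r
 \big[W_c(p_i^z,q_i^z)+\cE(p_i^z,q_i^z)\big].
\end{equation}

\subsubsection{The Induction}

\begin{proposition}\label{p:ind}
Let $B$ be a block of level $j$, let $p,q$ be as above, and let $F$ be
$(k_0+j\kappa)$-tame on $\X^B$. Then there is a $d_c$-Lipschitz function $F'$ on
$\X^B$ such that
\begin{enumerate}
\item[(i)] $|\mu F-\mu F'|\le\rho r^j$ for every $\kappa$-patchwork $\mu$ on $B$;
\item[(ii)] $(p-q)(F-F')\le37\,\theta\,\cE(p,q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $j=1$ then $|B|<\kappa$, so $F$ is Lipschitz and we take $F'=F$. Let $j\ge2$
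and $\ell=r^j$, and let $G$ be given by Proposition~\ref{p:coarse}. For each
value $z$ of the cuts we will construct a $d_c$-Lipschitz function
$F'(z,\cdot)$ of the children such that
\begin{equation}\label{e:cap}
 |F'(z,\cdot)-G(z,\cdot)|\le\tfrac34\rho\ell,
\end{equation}
and such that, whenever $\lambda(z)>0$,
\begin{equation}\label{e:slice}
 (p^z-q^z)(F-F')\le37\,\theta\sum_i\big[W_c(p_i^z,q_i^z)+\cE(p_i^z,q_i^z)\big].
\end{equation}

We first check that this is enough. By \eqref{e:cap}, changing the state at one
cut changes $F'$ by at most $1+2\rho\ell\le1+\theta r^{j-1}$. So $F'$ is
$d_c$-Lipschitz on all of $\X^B$. Part (i) follows from \eqref{e:cap} and
$\zeta\le\rho/4$. For (ii), note that $p-q-\sum_z\lambda(z)(p^z-q^z)$ is the
difference of two nonnegative combinations of $\kappa$-patchworks, each of mass
$1-\sum_z\lambda(z)$. Any coupling of $p$ and $q$ disagrees at some cut with at
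least this probability, so this mass is at most $W_c(p,q)/(\theta r^{j-1})$. By
(i), the contribution to (ii) is at most
\[ \frac{2\rho\ell}{\theta r^{j-1}}\,W_c(p,q)=\theta\,W_c(p,q). \]
Together with \eqref{e:slice}, this gives (ii).

Now fix $z$. If $\lambda(z)=0$, take $F'=G$ on this slice. Otherwise drop $z$
from the notation for the children $B_1,\dots,B_r$, and use the notation
$W_i,V,m_i,\Delta_i$ of Section~\ref{s:merge} with the metric $d_c$. If $V=0$ or
$V\ge2\zeta\ell/\theta$, we again take $F'=G$. In the first case $p^z=q^z$. In
the second, $(p^z-q^z)(F-G)\le2\zeta\ell\le\theta V$. From now on assume
$0<V<2\zeta\ell/\theta$.

\emph{One child at a time.} Let $s=\max(1,\ell/w)$ and $S=B\cap(o+s\Z)$. This
set contains the cuts and has at most $w$ sites. Fix $i$. Let $y$ denote the
states at the sites of $S$ that lie in the other children. When $m_i(y)>0$, let
$\omega_y$ be $m_i$ conditioned on $y$, times the point mass at $z$. This is a
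$\kappa$-patchwork on $B\setminus B_i$. Apply the induction hypothesis to
$\omega_yF$, $p_i$ and $q_i$, and call the result $F'_{i,y}$. On the slice,
define
\[
 \Gamma_i(x)=\begin{cases}F'_{i,y(x)}(x_{B_i})&\text{if }m_i(y(x))>0,\\
 G(x)&\text{otherwise.}\end{cases}
\]
This function is $d_c$-Lipschitz in $x_{B_i}$. Averaging (ii) over $y$ gives
\begin{equation}\label{e:child}
 \Delta_iF\le\Delta_i\Gamma_i+37\,\theta\,\cE(p_i,q_i).
\end{equation}

\emph{Moving $\Gamma_i$ close to $G$.} Put $\xi=\rho\ell/r+2\zeta\ell$ and
$F_i=\med(G-\xi,\Gamma_i,G+\xi)$. We claim that
\begin{equation}\label{e:clip}
 |\Delta_i(\Gamma_i-F_i)|\le\theta W_i.
\end{equation}
Apply Lemma~\ref{l:dom} to $p_i,q_i$, and then condition on the states on $S$.
This dominates $|p_i-q_i|\otimes m_i\otimes\delta_z$ by a nonnegative
combination, of total mass at most $4\ell W_i$, of laws
$\mu=\mu_0\otimes\omega_y$. Each $\mu$ has point masses on $S$ and on at most
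two further sites, with bridges in between. So it is a $\kappa$-patchwork.

Let $g=\Gamma_i-G$. By (i) for the child and by the choice of $G$,
\[
 |\mu g|\le|\mu_0(F'_{i,y}-\omega_yF)|+|\mu(F-G)|\le\rho\ell/r+\zeta\ell.
\]
If $s=1$ then $\mu$ is a point mass. Otherwise $B\setminus S$ consists of $w$
blocks, each of diameter at most $2\ell/w$, and they are independent under
$\mu$. Changing one of them leaves $y$ fixed, so it changes $g$ by at most
$4\ell/w$. In both cases $|g-\mu g|\le4\ell$ almost surely, and McDiarmid's
inequality gives
\[
 \mu|\Gamma_i-F_i|=\mu\big([|g|-\xi]^+\big)
 \le4\ell\,\mu(|g-\mu g|>\zeta\ell)\le8\ell e^{-w\zeta^2/8}.
\]
Multiplying by $4\ell W_i$ and using \eqref{e:w} proves \eqref{e:clip}.

\emph{Merging the children.} Apply Proposition~\ref{p:merge} to $G(z,\cdot)$
and $F_1,\dots,F_r$ with $D=2\ell$, and let $F'(z,\cdot)$ be the result. Its
second conclusion, with \eqref{e:child} and \eqref{e:clip}, gives
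\eqref{e:slice}. Its first conclusion gives \eqref{e:cap}, because
\[
 \frac R\ell\le\frac{\rho}{\theta\sqrt r}+\frac{2\sqrt r\,\zeta}{\theta}
 +\frac{8\sqrt\zeta}{\theta^{3/2}}\le\frac\rho4+\frac\rho4+\frac\rho4.\qedhere
\]
\end{proof}

\subsubsection{Averaging over the Origin}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix an optimal Hamming coupling of $P$ and $Q$, and let
$\delta_t=\Pr(X_t\ne Y_t)$. Then $\delta_t=0$ outside $T$, and
$\sum_t\delta_t=W:=W(P,Q)$. On $B_*$ the laws $P$ and $Q$ are bridges with the
same boundary values. For every origin $o$, Proposition~\ref{p:ind} gives
\begin{equation}\label{e:final}
 PF-QF\le\sum_tc_t\delta_t+37\,\theta\,\cE(P,Q).
\end{equation}

Choose $o$ uniformly. Each site lies in $o+r^j\Z$ with probability $r^{-j}$ for
$j<J$. Hence $\E c_t\le1+\theta J\le2$ for $t\in T$.

Next unfold \eqref{e:loss}. A product of factors $\lambda(z)$ along nested
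blocks is at most the probability of those cut values under either chain. So
each term $W_c(P_B^{ab},Q_B^{ab})$ appears with total coefficient at most
$2\lambda_B(a,b)$. Lemma~\ref{l:cond} shows that the blocks of level $j$
contribute at most
\[ 2\Big(\sum_tc_t\delta_t+8r^j\sum_{t\in o+r^j\Z}\delta_t\Big). \]
For $j<J$ the expectation is at most $20W$. This also holds for $j=J$, where
the last sum vanishes. Averaging \eqref{e:final} gives
\[ PF-QF\le(1+\theta J+740\,\theta J)\,W\le(1+\eta)W.\qedhere \]
\end{proof}

\section{Why the coupling must look ahead}\label{s:ahead}

Call a coupling Markovian if each chain moves according to its own kernel given
the joint past. The coupling of \cite{JM} is of this kind. The following example
satisfies the assumptions made there, and shows that no choice of Markovian
coupling could give Theorem~\ref{t:alg}.

Let $\X=\{0,+,-,\diamond\}$ and $0<\epsilon<a\le1/8$. Both chains move from any
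nonzero state to $0$ with probability $a$. Otherwise they stay put at $+$ or
$-$, and move from $\diamond$ to a uniform sign. Both leave $0$ with
probability $\epsilon$. On leaving, $\cP$ moves to a uniform sign and $\cQ$
moves to $\diamond$. Replacing the first symbol of each nonzero run by
$\diamond$ turns a stationary path of $\cP$ into one of $\cQ$. Hence
$\bar d(\cP,\cQ)\le\epsilon$.

Now take a Markovian coupling of the stationary chains, and let
$m=\lfloor1/(8a)\rfloor$. The event $Y_t=\diamond$ has probability
$\epsilon a/(a+\epsilon)\ge\epsilon/2$. Condition on a joint past in which it
occurs. During the next $m$ steps, $X$ changes state with probability at most
$ma$, and $Y$ visits $0$ with probability at most $ma$. With probability at most
$1/2$, the state $Y_{t+1}$ is a sign equal to $X_t$. So with probability at
least $1/4$, none of these happens and the chains differ at all $m$ times. For
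different $t$ these stretches lie in different nonzero runs of $Y$. The expected
long run frequency of disagreement is therefore at least
\[ \frac{\epsilon m}{8}\ge\frac{\epsilon}{128\,a}\ge\frac{\bar d(\cP,\cQ)}{128\,a}. \]

\section{Application to the long run error of an approximating chain}
\label{s:long}

Theorem~\ref{t:dbar} follows once we know that a moderate horizon determines
$\bar d$ up to a small relative error. Write $\delta=\bar d(\cP,\cQ)$ and
$\beta=\|P_2-Q_2\|_{TV}$. Then $\beta\le2\delta$. If $\beta=0$, the stationary
processes coincide and $\delta=0$.

\begin{proposition}\label{p:horizon}
Assume \eqref{e:mix}, $\beta>0$ and $\eta\le1/10$. Let
$u=\lceil\log_2(1/(\eta\beta))\rceil$. If $n\ge\tau u/\eta^2$, then
\[ (1-13\eta)\,\delta\le\tfrac1nW(P_n,Q_n)\le\delta. \]
\end{proposition}

\begin{proof}
Only the lower bound needs proof. Put $g=\tau u$ and $W=W(P_n,Q_n)$, and note
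that $2^{-u}\le2\eta\delta$. Take an optimal coupling of $P_n$ and $Q_n$. Among
the first $\lceil\eta n\rceil$ sites there is one where it disagrees with
probability at most $\delta/\eta$, and likewise among the last. Keep these two
sites and those between them. This segment has length at least $(1-2\eta)n$.

Lay down independent copies of the coupled segment, separated by gaps of $g-1$
sites. Fill each gap with an optimal coupling of the two bridges determined by
its boundary values. Use an arbitrary fixed law in place of an undefined
bridge. Call the result $(X',Y')$.

By \eqref{e:mix}, each segment of the stationary $\cP$ chain has, given the
earlier segments, a law within $2^{-u}$ of its stationary law. Couple its
segments successively with those of $X'$, and fill a gap identically whenever
both neighboring segments agree. The two processes then differ at each site
with probability at most $2\cdot2^{-u}\le4\eta\delta$. The same holds for $Y'$
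and the $\cQ$ chain.

The boundary values of a gap differ between $X'$ and $Y'$ with probability at
most $2\delta/\eta$. For each process, their law is within $2^{-u}$ of the
corresponding law for the stationary chain. Apply Lemma~\ref{l:cond} to an
optimal stationary coupling, with $c_t=1$. It follows that the expected number
of disagreements in a gap is at most
\[ g\,(2\delta/\eta+2\cdot2^{-u})+5g\delta\le3g\delta/\eta\le3\eta n\delta. \]
The triangle inequality now gives
\[ \delta\le8\eta\delta+\frac{W+3\eta n\delta}{(1-2\eta)n}, \]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dbar}]
The stationary laws and $\beta$ are computed by linear algebra and have bit
length polynomial in $b$. If $\beta=0$, return zero. Otherwise apply
Proposition~\ref{p:horizon} and Theorem~\ref{t:alg} with $\eta/100$ in place of
$\eta$. The horizon is polynomial in $\tau$, $b$ and $1/\eta$.
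\end{proof}

The exponents in our running times are large, and the algorithms are not
practical as they stand. We do not know whether polynomial time is possible for
fixed $\eta$, or how small the order $k$ in Theorem~\ref{t:main} can be.

\begin{thebibliography}{99}

\bibitem{Arora} S.~Arora, Polynomial time approximation schemes for Euclidean
traveling salesman and other geometric problems, \emph{J. ACM} 45 (1998).

\bibitem{Brezis} H.~Brezis, \emph{Op\'erateurs maximaux monotones et
semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{Calo} S.~Calo, A.~Jonsson, G.~Neu, L.~Schwartz and J.~Segovia-Aguas,
Bisimulation metrics are optimal transport distances, and can be computed
efficiently, arXiv:2406.04056.

\bibitem{Ellis} M.~H.~Ellis, Distances between two-state Markov processes
attainable by Markov joinings, \emph{Trans. Amer. Math. Soc.} 241 (1978).

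\bibitem{MEXIT} P.~A.~Ernst, W.~S.~Kendall, G.~O.~Roberts and J.~S.~Rosenthal,
MEXIT: Maximal un-coupling times for stochastic processes, arXiv:1702.03917.

\bibitem{FLL} W.~Feng, L.~Liu and T.~Liu, On deterministically approximating
total variation distance, arXiv:2309.14696.

\bibitem{GNS} R.~M.~Gray, D.~L.~Neuhoff and P.~C.~Shields, A generalization of
Ornstein's $\bar d$ distance with applications to information theory,
\emph{Ann. Probab.} 3 (1975).

\bibitem{Grif} D.~Griffeath, A maximal coupling for Markov chains,
\emph{Z. Wahrsch. Verw. Gebiete} 31 (1975).

\bibitem{JR} M.~Jha and S.~Raskhodnikova, Testing and reconstruction of
Lipschitz functions with applications to data privacy, \emph{SIAM J. Comput.}
42 (2013).

\bibitem{JM} J.~E.~Johndrow and J.~C.~Mattingly, Coupling and decoupling to
bound an approximating Markov chain, arXiv:1706.02040.

\bibitem{LSZ} N.~Lin, A.~Smith and Y.~Q.~Zhao, Second-order perturbation bounds
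for Gibbs samplers under strong spatial mixing, arXiv:2609.13495.

\bibitem{LW} L.~Lov\'asz and P.~Winkler, Efficient stopping rules for Markov
chains, \emph{Proc. 27th ACM Symposium on Theory of Computing}, 1995.

\bibitem{Marton} K.~Marton, Bounding $\bar d$-distance by informational
divergence: a method to prove measure concentration, \emph{Ann. Probab.} 24
(1996).

\bibitem{McD} C.~McDiarmid, On the method of bounded differences, in
\emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

\bibitem{OMN} K.~O'Connor, K.~McGoff and A.~B.~Nobel, Optimal transport for
stationary Markov chains via policy iteration, arXiv:2006.07998.

\bibitem{Orn} D.~S.~Ornstein, An application of ergodic theory to probability
theory, \emph{Ann. Probab.} 1 (1973).

\bibitem{RSQ} D.~Rudolf, A.~Smith and M.~Quiroz, Perturbations of Markov
chains, arXiv:2404.10251.

\end{thebibliography}

\appendix

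\section{Proofs of the basic statements}\label{s:app}

\begin{proof}[Proof of Lemma~\ref{l:dom}]
Write $p(x)=\prod_tp_t(x_{t-1},x_t)$ and $q(x)=\prod_tq_t(x_{t-1},x_t)$ with
stochastic matrices $p_t,q_t$, starting from the common boundary value. On the
support of $p$,
\[
 [p(x)-q(x)]^+\le p(x)\sum_{t\in B}
 \Big[1-\frac{q_t(x_{t-1},x_t)}{p_t(x_{t-1},x_t)}\Big]^+.
\]
The $t$th term on the right is a nonnegative combination of laws obtained by
conditioning $p$ on $(x_{t-1},x_t)$. Write $p(a)$ and $p(a,b)$ for the
marginals at $t-1$ and at $(t-1,t)$, and likewise for $q$. The mass of this term
is
\[
 \sum_{a,b}p(a)[p_t(a,b)-q_t(a,b)]^+
 \le\sum_{a,b}[p(a,b)-q(a,b)]^++\sum_a[q(a)-p(a)]^+,
\]
which is at most $2\|p-q\|_{TV}$. Sum over $t$, and treat $[q-p]^+$ in the same
way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cond}]
Let $P(a,b)$ and $Q(a,b)$ be the probabilities of the boundary values, and let
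$M_{ab}$ be their maximum. Let $E_{ab}$ be the event that both paths have these
boundary values. Suppose $\lambda_B(a,b)>0$. The law of $(X_B,Y_B)$ restricted
to $E_{ab}$ has marginals dominated by $M_{ab}P_B^{ab}$ and $M_{ab}Q_B^{ab}$.
Completing it to a coupling of these two measures gives
\[
 \lambda_B(a,b)\,W_{d_c}(P_B^{ab},Q_B^{ab})
 \le\E\big[d_c(X_B,Y_B)\one_{E_{ab}}\big]+D\big(M_{ab}-\Pr(E_{ab})\big).
\]
Finally $0\le M_{ab}-\Pr(E_{ab})\le P(a,b)+Q(a,b)-2\Pr(E_{ab})$, and the right
side sums over all $(a,b)$ to at most $2(\delta_u+\delta_v)$.
\end{proof}

\end{document}
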